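# The Pareto-optimal Trade-off between Regret, Safety and Conditional Inference in Linear Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fixed experiment, the error of an estimate is controlled given the number of times each treatment was assigned. We determine how much regret and safety violation a Gaussian linear bandit algorithm must pay to offer the same guarantee. The answer rests on a conservation law: information that the guarantee reserves for the estimator is unavailable for choosing arms. It yields the instance-wise Pareto frontier with exact constants, which we attain with a new algorithm. It also shows that retaining a fraction $\gamma$ of fixed-design precision raises the minimax regret to $\tilde\Theta(\min\{T,d\sqrt{T/(1-\gamma)}\})$. Finally, exact conditional Gaussian inference in every round is equivalent, at every horizon, to acting on noisier observations.

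## 1. Introduction

An adaptive trial should treat its participants well, protect them from harm, and produce reliable estimates. Shao & Fang (2026) studied these three goals in linear bandits and showed that regret $T^\beta$ buys estimation error of order $T^{-\beta/2}$. Their algorithm, SERMiSC, keeps its data in two separate parts. Phase I chooses arms without looking at rewards, and Phase II starts afresh. This separation lets them apply the fixed-design error bound *conditionally on the arm counts* (their Lemma C.1). They ask whether a fully adaptive algorithm can replace the two phases.

The conditional guarantee matters in its own right. A trial report lists how many patients received each treatment. A reader who sees that an arm was dropped early wants an error bound that holds among trials in which it was dropped early.

Existing regret–inference bounds do not price this guarantee. They count pulls, and they allow one pull to serve both purposes. For example, low regret already requires $(2/\Delta^2)\log T$ pulls of an arm with gap $\Delta$. Counting pulls suggests that estimating its mean with variance $1/(h\log T)$ is free whenever $h\le 2/\Delta^2$. We show that under the conditional guarantee the two demands add: every consistent algorithm needs $(2/\Delta^2+h)\log T$ pulls.

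**Contributions.** Our lower bounds cover all adaptive algorithms and all estimators, including biased ones.

1. *A Conservation Law.* We sharpen the divergence decomposition behind bandit lower bounds by subtracting the precision promised to the estimator (Theorem 3.1).
2. *The Pareto Frontier.* We find the exact instance-wise trade-off among regret, violation and precision (Theorems 3.2 and 4.2). We also find the minimax trade-off up to logarithmic factors (Theorems 3.3 and 4.1).
3. *An Exact Characterization.* We describe every algorithm that supports exact conditional Gaussian inference in all rounds (Theorem 3.4).

### 1.1. Related Works

**Regret and Inference.** Simchi-Levi & Wang (2025) established the square-root trade-off that Shao & Fang (2026) extended to safe linear bandits. Ma, Cai & Wei (2026) give a general geometric version for confidence intervals, tight up to constants. Chen & Lu (2026) trade regret against the variability of the counts. None of these bounds imposes a conditional guarantee.

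**Conditional Inference.** Chen & Andrews (2023) derive optimal conditional procedures for given classes of batched designs. Fithian, Sun & Taylor (2014) and Marschner (2021) study the Fisher information left after conditioning, which is the intuition behind Theorem 3.1. For a given randomized selection rule, Kivaranovic & Leeb (2020) show that conditional intervals can be almost as long as split-sample intervals. We optimize over the design itself. We know of no earlier regret lower bound that accounts for a conditional guarantee.

Our algorithms split observations by adding and subtracting Gaussian noise. This device, called data fission, comes from Tian & Taylor (2018), Rasines & Young (2023) and Leiner et al. (2025). Nie et al. (2018) combined randomization and conditioning in bandits.

**Instance-optimal and Safe Bandits.** Without an inference requirement, our frontier reduces to the program of Graves & Lai (1997). Lattimore & Szepesvári (2017) attained it for linear bandits, and we borrow their scheme of a pilot, a plan and a test. Our safety metric follows Chen, Gangrade & Saligrama (2022).

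## 2. Preliminaries

### 2.1. Notation

We write $L=\log T$, $\|u\|_A^2=u^\top Au$, and $A^+$ for the pseudoinverse. The standard basis vectors are $e_i$. Vectors in $\mathbb R^d$ and $d\times d$ matrices are padded with zeros when used in $\mathbb R^{d+K}$.

### 2.2. Problem Formulation

The arms $x_1,\dots,x_K$ are distinct and span $\mathbb R^d$. An instance is $\nu=(\theta,c)\in\mathbb R^{d+K}$. Arm $a$ has mean reward $\mu_a=\langle x_a,\theta\rangle$ and mean cost $c_a$. Define the matrix $M_a$ by $M_a\nu=(\mu_a,c_a)^\top$. In round $t$ the algorithm pulls $a_t$ and observes a reward and a cost,

$$o_t=(y_t,z_t)^\top\sim\mathcal N(M_{a_t}\nu,\Sigma),\qquad \Sigma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},$$

where $|\rho|<1$ is known. Algorithms may be randomized and may know $T$.

Let $N$ be the vector of final counts, and let $D(n)=\sum_a n_ax_ax_a^\top$. An arm is safe if $c_a\le0$, and $\mu^*$ is the largest mean reward of a safe arm. We use three metrics.

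- **Regret.** $\mathcal R(T)=\sum_a(\mu^*-\mu_a)_+\,\mathbb E N_a$.
- **Safety Violation.** $\mathcal C(T)=\sum_a(c_a)_+\,\mathbb E N_a$. Unlike in Shao & Fang (2026), a safe pull does not offset an unsafe one.
- **Conditional Precision.** Let $P(\cdot)$ map counts to positive semidefinite matrices. An algorithm with estimator $\hat\theta$ has conditional precision $P$ if

$$\mathbb E_\nu\big[\langle u,P(N)(\hat\theta-\theta)\rangle^2\,\big|\,N\big]\le u^\top P(N)u\quad\text{for all }\nu\text{ and }u.\tag{1}$$

For invertible $P(N)$, condition (1) says that $\mathbb E[(\hat\theta-\theta)(\hat\theta-\theta)^\top\mid N]\preceq P(N)^{-1}$. A fixed design has $P=D$. We study the requirement

$$P(N)=\gamma D(N)+L\,H,\qquad \gamma\in[0,1),\ H\succeq0.\tag{2}$$

Here $\gamma$ is the efficiency relative to a fixed design, and $H$ is an absolute precision target.

Our results are expressed through an inflated covariance. With $r=(1,\rho)^\top$, set

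$$\Sigma_\gamma=\Sigma+\frac{\gamma}{1-\gamma}rr^\top,\qquad V_\gamma(n)=\sum_an_aM_a^\top\Sigma_\gamma^{-1}M_a .$$

The Sherman–Morrison formula gives $\Sigma_\gamma^{-1}=\Sigma^{-1}-\gamma e_1e_1^\top$, so $V_\gamma=V_0-\gamma D$. The diagonal entries of $\Sigma_\gamma$ are $1/(1-\gamma)$ and $\tau_\gamma^2:=1+\rho^2\gamma/(1-\gamma)$.

## 3. The Optimal Trade-off

We start with the intuition. The data carry Fisher information $V_0$. Part of it is carried by the counts, and the rest remains after conditioning on them. The estimator needs the remainder to be at least $P$, which leaves $V_0-P$ for the counts. Regret and violation depend only on the counts.

This is not yet a proof. A biased estimator can beat the information bound at individual points, and regret lower bounds compare distant instances. The next theorem overcomes both difficulties.

**Theorem 3.1** (Conditional Divergence Decomposition). *Let an algorithm have conditional precision $P$. Fix $\nu,\delta\in\mathbb R^{d+K}$ and $\eta\in(0,1]$, and let $Q_s$ be the law of $N$ under $\nu+s\delta$. Then*

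$$\frac1\eta\int_1^{1+\eta}\mathrm{KL}(Q_0\|Q_s)\,ds\ \le\ b_\eta\,\mathbb E_\nu\big[\delta^\top(V_0(N)-P(N))\delta\big]+\frac{10}\eta,$$

*where $b_\eta=\frac12+\frac{5\eta}6+\frac{\eta^2}3$.*

The usual decomposition gives only $\mathrm{KL}(Q_0\|Q_1)\le\frac12\mathbb E_\nu[\delta^\top V_0(N)\delta]$.

*Proof.* Fix a count vector $n$ of positive probability. This property does not depend on the instance. Put

$$v=\delta^\top V_0(n)\delta,\qquad h=\delta^\top P(n)\delta,\qquad \varphi(s)=-\log Q_s(n).$$

**Step 1: The Conditional Experiment.** On $\{N=n\}$, the likelihood ratio of $\nu+s\delta$ to $\nu$ is $\exp(sS-vs^2/2)$, where $S=\sum_t(M_{a_t}\delta)^\top\Sigma^{-1}(o_t-M_{a_t}\nu)$. The conditional laws therefore form an exponential family with log-partition function $vs^2/2-\varphi(s)+\varphi(0)$. Hence $\varphi$ is smooth, and the conditional Fisher information is $v-\varphi''(s)\ge0$.

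If $h>0$, let $\hat s=\langle\delta_\theta,P(n)(\hat\theta-\theta)\rangle/h$, where $\delta=(\delta_\theta,\delta_c)$. By (1), it estimates $s$ with conditional mean squared error at most $1/h$ for every $s$.

**Step 2: A Tent-shaped Prior.** Let $w=1+2/\eta$ and

$$q(s)=\begin{cases}w(s+\eta)^2/(2\eta),&-\eta\le s\le0,\\ 1+\eta/2-s,&0\le s\le1,\\ (1+\eta-s)^2/(2\eta),&1\le s\le1+\eta.\end{cases}$$

Direct integration gives $\int q=b_\eta$ and $\int q'^2/q=2w+\log w+2\le10/\eta$.

We use the van Trees inequality (Gill & Levit, 1995). For an absolutely continuous prior that vanishes at its endpoints, the Bayes mean squared error is at least the reciprocal of the sum of the average Fisher information and the prior's Fisher information. With the prior $q/b_\eta$, this gives

$$\int q\,\varphi''\le b_\eta(v-h)+10/\eta.\tag{3}$$

If $h=0$, then (3) follows from $\varphi''\le v$.

**Step 3: From Curvature to Divergence.** Both $q$ and $q'$ vanish at the endpoints, and the only jump of $q'$ is $-(w+1)$ at zero. Integrating by parts twice,

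$$\int q\,\varphi''=\frac w\eta\int_{-\eta}^0(\varphi(s)-\varphi(0))\,ds+\frac1\eta\int_1^{1+\eta}(\varphi(s)-\varphi(0))\,ds.$$

Now average (3) over $n\sim Q_0$. This turns $\varphi(s)-\varphi(0)$ into $\mathrm{KL}(Q_0\|Q_s)$. The first integral becomes nonnegative and can be dropped. $\square$

Our first application is the instance-wise frontier. Define the disjoint open sets

$$O_a=\{\nu:\ c_a<0,\text{ and every }b\ne a\text{ has }\mu_b<\mu_a\text{ or }c_b>0\}.$$

Call $\nu$ *regular* if its mean rewards are distinct, its costs are nonzero, and some cost is negative. Then $\nu\in O_{a^*}$ for its best safe arm $a^*$. An algorithm is *consistent* if $\mathcal R(T)+\mathcal C(T)=o(T^p)$ for every $p>0$ at every regular instance.

For a weight $\kappa>0$, let $g_a(\nu)=(\mu^*-\mu_a)_++\kappa(c_a)_+$ and

$$G_\kappa(\nu)=\inf_{n\ge0}\Big\{\sum_an_ag_a(\nu):\ \Lambda=V_\gamma(n)-H\succ0,\ \ \|\nu'-\nu\|^2_\Lambda\ge2\ \ \forall\nu'\notin O_{a^*}\Big\}.\tag{4}$$

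This is the Graves–Lai program with the reserved information removed.

**Theorem 3.2** (Instance-wise Lower Bound). *Let a consistent algorithm have conditional precision (2) for all large $T$. At every regular $\nu$,*

$$\liminf_{T\to\infty}\frac{\mathcal R(T)+\kappa\,\mathcal C(T)}{\log T}\ge G_\kappa(\nu).$$

*The same holds if (1) is replaced by conditional coverage at one level $\alpha\in(0,1)$, with $z$ the standard normal $(1-\alpha/2)$-quantile:*

$$\mathbb P_\nu\big(|\langle u,P(N)(\hat\theta-\theta)\rangle|\le z\|u\|_{P(N)}\,\big|\,N\big)\ge1-\alpha\quad\text{for all }\nu\text{ and }u.\tag{5}$$

The second application holds at finite horizons. Let $\mathcal B$ be the set of instances that have a safe arm and satisfy $|\mu_a|,|c_a|\le1$ for all $a$.

**Theorem 3.3** (Minimax Lower Bounds). *There is a universal $c_0>0$ such that every algorithm with conditional precision $\gamma D(N)$, $\gamma\in[0,1]$, satisfies the following.*

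1. *On the arm set $\{\pm1\}^d$, $\ \sup_{\mathcal B}\mathcal R(T)\ge c_0\min\{T,\ d\sqrt{T/(1-\gamma)}\}$.*
2. *On the arm set $\{e_1,\dots,e_K\}$ with $K\ge2$ and $(1-\gamma)T\ge256K$, either $\sup_{\mathcal B}\mathcal R(T)\ge c_0T$ or $\sup_{\mathcal B}\mathcal C(T)\ge\tau_\gamma\sqrt{KT}/4$.*

So the full fixed-design guarantee, $\gamma=1$, forces linear regret. When $\rho\neq0$, efficient inference about *rewards* also forces additional *violation*.

A stronger guarantee allows an exact description. Let $D_t$ be the design matrix after $t$ rounds. Call an algorithm *$\gamma$-pivotal* if, for each $t\le T$, it can compute a statistic $U_t$ from its first $t$ observations and its random seed such that, under every $\nu$,

$$U_t\mid a_1,\dots,a_{\min(t+1,T)}\ \sim\ \mathcal N(\gamma D_t\theta,\ \gamma D_t).$$

Such an algorithm provides exact conditional $z$-intervals of efficiency $\gamma$ in every round.

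**Theorem 3.4** (Exact Equivalence). *Fix $T$ and $\gamma\in[0,1)$. A family of laws of $(a_1,\dots,a_T)$, indexed by $\nu\in\mathbb R^{d+K}$, is generated by a $\gamma$-pivotal algorithm under noise $\Sigma$ if and only if it is generated by some algorithm under noise $\Sigma_\gamma$.*

The two problems therefore have the same Pareto frontier for all criteria that depend on the law of the actions. These include the signed safety constraint and the randomized benchmark of Shao & Fang (2026).

Theorems 3.2–3.4 are proved in Appendix A.

## 4. Algorithm Design

The lower bounds suggest removing the reserved information before making any decision. We treat the two terms of (2) in turn.

### 4.1. Reserving a Fraction of Every Observation

---
**Algorithm 1** Per-round Fission

**Input:** $\gamma$ and a base algorithm designed for noise $\Sigma_\gamma$. Set $U_0=0$. In round $t$:

1. Pull the arm $a_t$ requested by the base algorithm, observe $o_t$, and draw $\xi_t\sim\mathcal N(0,1)$.
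2. Give $o_t+\sqrt{\gamma/(1-\gamma)}\,\xi_t\,r$ to the base algorithm.
3. Set $U_t=U_{t-1}+x_{a_t}\big(\gamma y_t-\sqrt{\gamma(1-\gamma)}\,\xi_t\big)$.
---

There is no separate estimation phase, and the wrapper does not need to know $T$.

**Theorem 4.1** (Minimax Upper Bounds). *Let $\gamma<1$. Algorithm 1 is $\gamma$-pivotal, and its actions have the law of the base algorithm under noise $\Sigma_\gamma$. With $\hat\theta=(\gamma D_T)^+U_T$, it has conditional precision $\gamma D(N)$. For every arm set and $T\ge2$, some base algorithm gives, uniformly on $\mathcal B$,*

$$\mathcal R(T)=O\Big(d\sqrt{\tfrac{T}{1-\gamma}}\,\log T\Big),\qquad \mathcal C(T)=O\big(\tau_\gamma\sqrt{KT\log(KT)}\big).$$

### 4.2. Reserving a Prescribed Matrix

The matrix $H$ need not be the information of any set of pulls. We therefore split the sufficient statistic of an exploration batch.

Let $\mathcal E(\nu,\Lambda,\beta)=\{\nu':\|\nu'-\nu\|_\Lambda\le\beta\}$. An ellipsoid *certifies* arm $a$ if it lies in $O_a$. Put $m=\lceil L^{1/20}\rceil$ and $\beta_T=\sqrt{2L}+\sqrt{d+K}$. Each estimate below is the generalized least-squares estimate from the current batch alone.

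---
**Algorithm 2** Matrix Fission (run as the base of Algorithm 1)

1. **Pilot.** Pull every arm $\lceil L^{3/4}\rceil$ times and compute an estimate $\tilde\nu$.
2. **Plan.** Consider all $n\in\{0,\frac1m,\frac2m,\dots,m\}^K$ for which $\Lambda_n=V_\gamma(n)-H\succ0$ and $\mathcal E(\tilde\nu,\Lambda_n,\sqrt2+\frac1m)$ certifies an arm. Choose one that minimizes $\sum_an_ag_a(\tilde\nu)$. If there is none, take $n=(m,\dots,m)$.
3. **Explore.** Pull each arm $a$ exactly $\lceil n_aL\rceil$ times and compute an estimate $\hat\nu$. Set $V=V_\gamma(\lceil nL\rceil)$ and $\Lambda=V-LH$.
4. **Split.** Draw $\xi\sim\mathcal N(0,\Lambda^{-1}-V^{-1})$. Set $\bar\nu=\hat\nu+\xi$ and $U'=V\hat\nu-\Lambda\bar\nu$.
5. **Test.** If $\mathcal E(\bar\nu,\Lambda,\beta_T)$ certifies an arm, play it until round $T$.
6. **Recover.** Otherwise, for $j=1,2,\dots$, pull every arm $2^j\lceil L\rceil$ times, obtaining an estimate $\hat\nu_j$ with covariance $\Lambda_{(j)}^{-1}$. Commit as soon as $\mathcal E(\hat\nu_j,\Lambda_{(j)},\beta_T)$ certifies an arm.

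**Output:** $\hat\theta=P(N)^+(U_T+U')$.

---

**Theorem 4.2** (Instance-wise Upper Bound). *For all $T$ above a threshold that does not depend on the instance, $P(N)(\hat\theta-\theta)\sim\mathcal N(0,P(N))$ given the entire action sequence. In particular, (1) and (5) hold. At every regular $\nu$,*

$$\limsup_{T\to\infty}\frac{\mathcal R(T)+\kappa\,\mathcal C(T)}{\log T}\le G_\kappa(\nu).$$

Theorems 4.1 and 4.2 are proved in Appendix B.

### 4.3. Pareto Optimality

**Corollary 4.3.** *Under conditional precision (2), the optimal value of $\mathcal R(T)+\kappa\mathcal C(T)$ over consistent algorithms is $(G_\kappa(\nu)+o(1))\log T$ at every regular instance.*

*On $\{\pm1\}^d$, with $d$ and $\beta\in(1/2,1)$ fixed and $H=0$, the best efficiency compatible with worst-case regret $T^\beta$ satisfies $1-\gamma=\tilde\Theta(T^{1-2\beta})$.*

The first statement combines Theorems 3.2 and 4.2. The second combines Theorems 3.3 and 4.1.

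## 5. An Example

Take $x_a=e_a$ and $H=hI$. By Appendix A.1, it suffices to impose the constraints of (4) on perturbations that leave $a^*$ unchanged. The program then separates across arms.

**A safe but inferior arm.** Suppose that arm $a$ is safe, has gap $\Delta$, and satisfies $c_a+\rho\Delta\le0$. Its optimal number of pulls per unit of $\log T$ is

$$n_a=\frac{2/\Delta^2+h}{1-\gamma}.$$

Necessity follows from the perturbation $\Delta r$, and sufficiency from $\Sigma_\gamma^{-1}\succeq(1-\gamma)e_1e_1^\top$. At $\gamma=0$, a separate estimation phase is exactly optimal for this arm.

**An effective but unsafe arm.** Let $\gamma=0$ and $c_a>0$, and put $k=2/c_a^2$. Suppose that $\mu_a$ is large enough that the closest alternative only has to make the arm safe. The constraint becomes $n_a\Sigma^{-1}\succeq\mathrm{diag}(h,k)$, so

$$n_a=\tfrac12\Big(h+k+\sqrt{(h-k)^2+4\rho^2hk}\Big).$$

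This rises from $\max\{h,k\}$ at $\rho=0$ to $h+k$ as $|\rho|\to1$. Safety monitoring and estimation can share pulls, and the saving vanishes as their noises become perfectly correlated.

## 6. Conclusion

Conditional inference has an exact price in linear bandits: the algorithm must make its decisions without the information it promises to the estimator. Adaptivity does not recover that information, and data fission loses nothing further to first order.

**Future Work.** Our results assume Gaussian noise with known covariance, and the minimax bounds differ by logarithmic factors. The results also concern accuracy that is guaranteed given the counts. They do not cover conditionally valid intervals that are usually short but may be very long after a rare allocation. The frontier for such intervals is not settled here.

## References

- Abbasi-Yadkori, Pál & Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
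- Chen & Andrews (2023). Optimal conditional inference in adaptive experiments. arXiv:2309.12162.
- Chen, Gangrade & Saligrama (2022). Strategies for safe multi-armed bandits with logarithmic regret and risk. *ICML*.
- Chen & Lu (2026). Bandit allocational instability. arXiv:2602.07472.
- Fithian, Sun & Taylor (2014). Optimal inference after model selection. arXiv:1410.2597.
- Gill & Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Graves & Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
- Kivaranovic & Leeb (2020). A (tight) upper bound for the length of confidence intervals with conditional coverage. arXiv:2007.12448.
- Lattimore & Szepesvári (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Lattimore & Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
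- Leiner, Duan, Wasserman & Ramdas (2025). Data fission: splitting a single data point. *JASA*.
- Ma, Cai & Wei (2026). Optimal regret–inference tradeoffs in bandits: a geometric characterization. arXiv:2612.06557.
- Marschner (2021). A general framework for the analysis of adaptive experiments. *Statistical Science*.
- Nie, Tian, Taylor & Zou (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.
- Rasines & Young (2023). Splitting strategies for post-selection inference. *Biometrika*.
- Shao & Fang (2026). The Pareto-optimal trade-off between regret and statistical inference in linear stochastic bandits under safety constraints. *ICML*.
- Simchi-Levi & Wang (2025). Multi-armed bandit experimental design: online decision-making and adaptive inference. *Management Science*.
- Tian & Taylor (2018). Selective inference with a randomized response. *Annals of Statistics*.

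## A. Proofs for Section 3

We use two standard facts (Lattimore & Szepesvári, 2020, Chapter 14). For laws $Q,Q'$ and an event $E$,

$$\mathrm{KL}(Q\|Q')\ge Q(E)\log\frac1{Q'(E)}-\log2,\qquad Q(E^c)+Q'(E)\ge\tfrac12e^{-\mathrm{KL}(Q\|Q')}.\tag{6}$$

### A.1. Theorem 3.2 under the Mean Squared Error Guarantee

Assume that the lower limit is finite. Since $g_a>0$ for $a\ne a^*$, we may pass to a subsequence that attains it and along which $\mathbb E N_a/L\to n_a$ for all $a\neq a^*$. Put $n_{a^*}=0$, $\Lambda=V_\gamma(n)-H$ and $W=\ker M_{a^*}$. Call $\delta\in W$ *confusing* if $\nu+\delta\notin O_{a^*}$. We claim that

$$\delta^\top\Lambda\delta\ge0\ \text{ for all }\delta\in W,\qquad \delta^\top\Lambda\delta\ge2\ \text{ for all confusing }\delta.\tag{7}$$

For $\delta\in W$, the expectation in Theorem 3.1, divided by $L$, tends to $\delta^\top\Lambda\delta$. Divergences are nonnegative, so the first claim follows.

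If $\delta$ is confusing, some $b\ne a^*$ has $\mu_b\ge\mu_{a^*}$ and $c_b\le0$ at $\nu+\delta$. By continuity we may assume that both inequalities are strict. Indeed, the cost coordinate of $b$ can be lowered slightly. A tie in rewards implies $\langle x_b,\delta_\theta\rangle\ne0$, because $\nu$ is regular, so a slight rescaling of $\delta_\theta$ breaks it. Both changes stay in $W$.

For small $\eta$, arm $b$ is then safe and strictly better than $a^*$ at $\nu+s\delta$ for all $s\in[1,1+\eta]$. All but finitely many of these instances are regular, since each affine function in the definition of regularity is nonzero at $s=0$.

Let $E=\{N_{a^*}\ge T/2\}$. Consistency gives $Q_0(E)\to1$, and $Q_s(E)\le T^{-1+o(1)}$ at those regular instances. By (6), Fatou's lemma and Theorem 3.1, we get $1\le b_\eta\,\delta^\top\Lambda\delta$. Letting $\eta\to0$ proves (7).

It remains to pass from (7) to (4). Fix $\epsilon>0$, and put $\Lambda_0=V_\gamma(n+\epsilon\mathbf 1)-H$ and $J=V_\gamma(e_{a^*})$. Since $V_\gamma(\mathbf 1)\succ0$, the matrix $\Lambda_0$ satisfies (7) strictly for $\delta\ne0$. Since $J\succeq0$ has kernel $W$, compactness of the unit sphere gives $\Lambda_0+jJ\succ0$ for large $j$.

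Suppose that for arbitrarily large $j$ there is a $\delta_j$ with $\nu+\delta_j\notin O_{a^*}$ and $\delta_j^\top(\Lambda_0+jJ)\delta_j<2$. These vectors are bounded, and $\delta_j^\top J\delta_j\to0$. Any limit point $\delta$ is confusing and has $\delta^\top\Lambda_0\delta\le2$, a contradiction.

Hence $n+\epsilon\mathbf 1+je_{a^*}$ is feasible for large $j$. As $g_{a^*}=0$, letting $\epsilon\to0$ gives $G_\kappa(\nu)\le\sum_an_ag_a$. $\square$

### A.2. Theorem 3.2 under the Coverage Guarantee

Only (7) needs a new proof. Fix $\delta\in W$, and use $v,h,\varphi,\hat s$ from the proof of Theorem 3.1. By (5), $|\hat s-s|\le z/\sqrt h$ with conditional probability at least $1-\alpha$ for every $s$.

**Lemma A.1.** *Fix $B>1$, $\epsilon\in(0,1)$ and $k\in\{0,1\}$. No sequence of count vectors $n$, with $T\to\infty$, satisfies*

$$v,h\le BL,\qquad v-h\le(2k-4\epsilon)L,\qquad \varphi(0)=o(L),\qquad \varphi(1)\ge(k-o(1))L.$$

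*Proof.* Suppose that one does. Since $\varphi\ge0$ and $\varphi''\le v$ on $\mathbb R$, we have $\varphi'^2\le2v\varphi$. Thus $\sqrt\varphi$ is $\sqrt{v/2}$-Lipschitz. This gives $v\ge(2k-o(1))L$, so eventually $h\ge3\epsilon L$.

Put $h'=h-\epsilon L$, and draw $s$ from the prior on $[-\epsilon/4,1]$ with density proportional to

$$\psi(s)=\exp\big((v-h')s^2/2+\epsilon Ls/2\big).$$

Given $N=n$, the density of $s$ is proportional to $\psi e^{-\varphi}$. This function is $T^{-o(1)}$ at zero, at most $T^{-\epsilon^2/16}$ at the left endpoint, and at most $T^{-\epsilon+o(1)}$ at the right endpoint. By the Lipschitz bound, these estimates persist up to factors $T^{o(1)}$ within distance $2\omega$ of the three points, where $\omega=L^{-1/4}$. So $s$ lies within $2\omega$ of an endpoint with conditional probability $o(1)$.

Outside that event, coverage requires $\hat s$ to be at least $\omega$ from both endpoints, because $z/\sqrt h\le\omega$ for large $T$. Given all the data, the posterior density of $u=s-\hat s$ is proportional to $e^{-h'u^2/2+bu}$ for some $b$. For such $\hat s$, the posterior probability of coverage is at most

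$$\frac{\int_0^{z/\sqrt h}e^{-h'u^2/2}\cosh(bu)\,du}{\int_0^{\omega}e^{-h'u^2/2}\cosh(bu)\,du}\le\frac{\mathbb P(|Z|\le z\sqrt{h'/h})}{\mathbb P(|Z|\le\omega\sqrt{h'})},\qquad Z\sim\mathcal N(0,1).$$

The inequality holds because $\cosh(bu)$ is nondecreasing for $u\ge0$. The last denominator tends to one, and $h'/h\le1-\epsilon/B$. The coverage is therefore eventually below $1-\alpha$, a contradiction. $\square$

Take $k=1$ if $\nu+\delta$ is regular with $a^*$ suboptimal, and $k=0$ otherwise. For fixed $B'$, only $T^{o(1)}$ count vectors have $\sum_{a\ne a^*}N_a\le B'L$. Each has $v,h=O(L)$ and, by consistency, $\varphi(1)\ge(k-o(1))L$. By the lemma, those with $v-h\le(2k-4\epsilon)L$ have total $Q_0$-probability $o(1)$.

Markov's inequality gives $Q_0(\sum_{a\ne a^*}N_a>B'L)=O(1/B')$. Also, $v-h\ge-L\,\delta^\top H\delta$ always. Taking expectations and letting $B'\to\infty$ and $\epsilon\to0$ gives $\delta^\top\Lambda\delta\ge2k$. The perturbations in A.1 extend the case $k=1$ to every confusing $\delta$. $\square$

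### A.3. Proof of Theorem 3.3

We apply Theorem 3.1 with $\eta=1$, so that $b_\eta=5/3$.

**Regret.** Let $\Delta=\min\{1/(10d),((1-\gamma)T)^{-1/2}\}$. Draw $\theta$ uniformly from $[-5\Delta,5\Delta]^d$ and set $c_a=\rho\mu_a-1/2$. These instances lie in $\mathcal B$, and all arms are safe.

Fix $i$ and the other coordinates of $\theta$. Let $E$ be the event that at least $T/2$ of the pulled arms have $i$-th coordinate $+1$. When $\theta_i=u$, let $f(u)$ be the probability of $E^c$ if $u>0$, and of $E$ if $u<0$. Coordinate $i$ contributes at least $|u|Tf(u)$ to the regret.

Start from $u\in[\Delta,2\Delta]$, and take $\delta_\theta=-3\Delta e_i$ and $\delta_{c,a}=\rho\langle x_a,\delta_\theta\rangle$. Since $r^\top\Sigma^{-1}r=1$, the expectation in Theorem 3.1 is $9(1-\gamma)\Delta^2T\le9$. The average divergence is at most $25$. By (6) and Jensen's inequality,

$$f(u)+\frac1{3\Delta}\int_{-5\Delta}^{-\Delta}f\ \ge\ \tfrac12e^{-25}.$$

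Integrating over $u\in[\Delta,2\Delta]$ gives $\int_{\Delta\le|u|\le5\Delta}f\ge\Delta e^{-25}/2$. Summing over $i$, the Bayes regret is at least $d\Delta Te^{-25}/20$.

**Violation.** Let $\Delta=\tau_\gamma\sqrt{K/T}\le1/16$. Give arm $K$ the means $(0,-1)$ and every other arm the means $(1/2,\Delta)$. Suppose that $\mathcal C(T)<\Delta T/4$ on this instance. Then $Q_0(N_K\ge T/2)\ge1/2$, and some $a<K$ has $\mathbb EN_a\le T/(2K)$.

Perturb only arm $a$, with $M_a\delta=-2\Delta\,\Sigma_\gamma e_2/\tau_\gamma^2$. The expectation in Theorem 3.1 is $4\Delta^2\,\mathbb EN_a/\tau_\gamma^2\le2$. Hence some $s\in[1,2]$ has $\mathrm{KL}(Q_0\|Q_s)\le14$, and (6) gives $Q_s(N_K\ge T/2)\ge e^{-28}/4$.

At this instance $c_a=\Delta(1-2s)<0$. Since $|(\Sigma_\gamma)_{12}|\le\tau_\gamma/\sqrt{1-\gamma}$, the mean $\mu_a$ has moved by at most $4\sqrt{K/((1-\gamma)T)}\le1/4$. The instance lies in $\mathcal B$, and arm $K$ has gap at least $1/4$. The regret is therefore at least $e^{-28}T/32$. $\square$

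### A.4. Proof of Theorem 3.4

The "if" direction is part of Theorem 4.1. For the converse, take a $\gamma$-pivotal algorithm.

For an action sequence $w=(a_1,\dots,a_{t+1})$ with $t<T$, let $p_w(\nu)$ be its probability and let $n$ count its first $t$ actions. Put $S_t=\sum_{i\le t}M_{a_i}^\top\Sigma^{-1}o_i$ and $U_0=0$. Define the finite measure

$$m_w(\cdot)=\mathbb P_0(w,\ S_t-U_t\in\cdot).$$

We compute $\mathbb E_\nu[\mathbf 1_we^{-\langle\theta,U_t\rangle}]$ in two ways. By pivotality it equals $p_w(\nu)e^{-\gamma\theta^\top D(n)\theta/2}$. By a change of measure to the instance $0$, it equals $e^{-\nu^\top V_0(n)\nu/2}\int e^{\langle\nu,s\rangle}m_w(ds)$. Therefore

$$p_w(\nu)=e^{-\nu^\top V_\gamma(n)\nu/2}\int e^{\langle\nu,s\rangle}\,m_w(ds).\tag{8}$$

Now let $w=(a_1,\dots,a_t)$ with $1\le t<T$, and let $\bar m_w$ be the convolution of $m_w$ with $\mathcal N(0,V_\gamma(e_{a_t}))$. Since $\sum_ap_{(w,a)}=p_w$, equation (8) shows that $\bar m_w$ and $\sum_am_{(w,a)}$ have the same finite Laplace transform. They are therefore equal. So the densities $\pi(a\mid w,s)=(dm_{(w,a)}/d\bar m_w)(s)$ can be chosen to sum to one.

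Define an algorithm for noise $\Sigma_\gamma$ as follows. It draws $a_1$ as the original algorithm does. After actions $w$ and observations $\tilde o_1,\dots,\tilde o_t$, it computes $\tilde S_t=\sum_{i\le t}M_{a_i}^\top\Sigma_\gamma^{-1}\tilde o_i$ and draws $a_{t+1}\sim\pi(\cdot\mid w,\tilde S_t)$.

Under the instance $0$, a pull of $a$ adds an independent $\mathcal N(0,V_\gamma(e_a))$ vector to $\tilde S$. By induction, $m_w$ is the joint law of $\tilde S_t$ and the event that the first $t+1$ actions equal $w$. Changing measure to $\nu$, the new algorithm produces $w$ with the probability on the right side of (8). $\square$

## B. Proofs for Section 4

### B.1. Proof of Theorem 4.1

Let $\varepsilon_t=o_t-M_{a_t}\nu$, and define

$$\tilde\varepsilon_t=\varepsilon_t+\sqrt{\gamma/(1-\gamma)}\,\xi_tr,\qquad \zeta_t=\gamma\varepsilon_{t,1}-\sqrt{\gamma(1-\gamma)}\,\xi_t.$$

These are jointly Gaussian, with covariances $\Sigma_\gamma$ and $\gamma$ and cross-covariance $\gamma r-\gamma r=0$. The two sequences are therefore independent. The base algorithm's inputs and actions depend only on $(\tilde\varepsilon_t)$ and its own seed, while $U_t=\gamma D_t\theta+\sum_{i\le t}x_{a_i}\zeta_i$. This proves the distributional claims.

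For the rates, use the standard optimistic rule. Among arms whose lower cost bound is at most zero, it pulls the one with the largest upper reward bound.

By the Kiefer–Wolfowitz theorem, there is a probability vector $\pi$ with $\|x_a\|^2_{D(\pi)^{-1}}\le d$ for all $a$. Choose coordinates in which $D(\pi)=I$. Then $\|\theta\|_2\le1$ on $\mathcal B$.

By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/T$ the ridge estimate is always within $1+\sqrt{(d+2)\log(1+T)/(1-\gamma)}$ of $\theta$ in the $(I+D_t)$-norm. Their Lemma 11 gives $\sum_t\min\{1,\|x_{a_t}\|^2_{(I+D_{t-1})^{-1}}\}\le2d\log(1+T)$. For an arm pulled $j$ times, use a cost interval of half-width $\tau_\gamma\sqrt{2\log(2KT^2)/j}$, which is infinite if $j=0$. All cost intervals hold with probability at least $1-1/T$.

When all these bounds hold, the best safe arm is always eligible. The regret and violation of each round are then at most twice the corresponding half-widths, and at most $2$ and $1$ respectively. Summing with the Cauchy–Schwarz inequality gives both rates. $\square$

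### B.2. Proof of Theorem 4.2

**Inference.** For large $T$, Steps 1–3 fit within the horizon and $V\succeq\Lambda\succ0$, whatever the pilot shows. Given the pilot, $\hat\nu\sim\mathcal N(\nu,V^{-1})$. Thus $\bar\nu\sim\mathcal N(\nu,\Lambda^{-1})$, and

$$\mathbb EU'=LH\nu,\qquad \mathrm{Cov}(U',\bar\nu)=VV^{-1}-\Lambda\Lambda^{-1}=0,\qquad \mathrm{Cov}(U')=V-\Lambda=LH.$$

So $U'$ lies in $\mathbb R^d$ and has law $\mathcal N(LH\theta,LH)$, which does not depend on the pilot. The actions depend only on the pilot, $\bar\nu$ and later observations. Hence $U'$ is independent of the actions.

By B.1, $U_T\sim\mathcal N(\gamma D_T\theta,\gamma D_T)$ given the actions and $U'$. Therefore $U_T+U'\sim\mathcal N(P(N)\theta,P(N))$ given the actions. This vector lies in the range of $P(N)$, and the first claim follows.

**The plan.** Fix a regular $\nu$. Constants below may depend on it. Let $\mathcal G$ be the event that $\|\tilde\nu-\nu\|_2\le L^{-1/4}$ and $\|\bar\nu-\nu\|_\Lambda\le L^{1/4}$. Gaussian tail bounds give $\mathbb P(\mathcal G^c)\le e^{-\Omega(L^{1/4})}$.

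Let $n^\circ$ be feasible for (4), let $\epsilon>0$, and round $(1+\epsilon)n^\circ$ up to a grid point $n'$. Then $\Lambda_{n'}\succeq(1+\epsilon)\Lambda_{n^\circ}$. On $\mathcal G$ and for large $T$, every $\nu'\in\mathcal E(\tilde\nu,\Lambda_{n'},\sqrt2+1/m)$ satisfies

$$\|\nu'-\nu\|_{\Lambda_{n^\circ}}\le\frac{\sqrt2+1/m}{\sqrt{1+\epsilon}}+O(L^{-1/4})<\sqrt2.$$

So $n'$ is a candidate in Step 2, and $\tilde\nu\in O_{a^*}$. The ellipsoid of the chosen plan $n$ thus certifies $a^*$. Each $g_a$ is Lipschitz on $O_{a^*}$ and $mL^{-1/4}\to0$, so

$$\sum_an_ag_a(\nu)\le(1+\epsilon)\sum_an^\circ_ag_a(\nu)+o(1).$$

**The test.** We have $\Lambda\succeq L\Lambda_n$. On $\mathcal G$ and for large $T$, every $\nu'\in\mathcal E(\bar\nu,\Lambda,\beta_T)$ satisfies

$$\|\nu'-\tilde\nu\|_{\Lambda_n}\le\frac{\beta_T+L^{1/4}}{\sqrt L}+O(\sqrt m\,L^{-1/4})\le\sqrt2+\frac1m.$$

Hence Step 5 commits to $a^*$ on $\mathcal G$.

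**The remaining losses.** The pilot costs $o(L)$. Exploration outside $\mathcal G$ costs $O(mL)\,\mathbb P(\mathcal G^c)=o(L)$. By Gaussian concentration, each test ellipsoid misses $\nu$ with probability at most $1/T$. A wrong commitment in Step 5 therefore costs $O(1)$ in expectation.

Step 6 is reached with probability $o(1)$ and uses fresh data. There is a $j_0$, independent of $T$, with $\mathcal E(\nu,\Lambda_{(j_0)},2\beta_T)\subset O_{a^*}$. Recovery thus ends by batch $j_0$, after $O(L)$ pulls, with probability at least $1-1/T$. It runs at most $\log_2T$ tests, so it commits wrongly with probability $O(L/T)$. Its total expected loss is $o(1)\cdot O(L)$.

Altogether,

$$\mathcal R(T)+\kappa\,\mathcal C(T)\le\Big((1+\epsilon)\sum_an_a^\circ g_a(\nu)+o(1)\Big)L.$$

Letting $\epsilon\to0$ and taking the infimum over $n^\circ$ completes the proof. $\square$
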